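# On the Number of Constraints Needed for a Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y$ be a critical point of a smooth functional on a Hilbert space, subject to a regular constraint. We ask how many further independent smooth constraints are needed to make $y$ a strict local minimum. If the second variation is positive in at least one direction, the answer is $m+\rho$ or $m+\rho+1$, where $m$ is the Morse index and $\rho$ is a rank attached to the third variation. When these are finite, the sign of a fourth order quantity, if it is not zero, decides between the two values. We carry out the count for two capillary problems.

&nbsp;

Let $I$ and $J$ be $C^\infty$ functionals near a point $y$ of a real Hilbert space $H$. Throughout, $J'_y\neq0$, and $L=I+\lambda J$ satisfies $L'_y=0$ for some $\lambda$. (For an unconstrained critical point, simply omit $J$.) We say that $k$ further constraints $J_i=J_i(y)$ *stabilize* $y$ if the derivatives of $J,J_1,\dots,J_k$ at $y$ are linearly independent and $I$ has a strict local minimum at $y$ subject to all the constraints. Let $s$ be the least number of $C^\infty$ constraints which stabilize $y$. For $0<\alpha\le1$, let $s_\alpha$ be the least number of class $C^{1,\alpha}$. Thus $s_\alpha\le s_1\le s\le\infty$.

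For a nondegenerate extremal the count is the Morse index, an interpretation which goes back to Birkhoff and Hestenes [4]. Agrachev and Gamkrelidze [1] study a related index for control systems by means of the Hessian. Building on work of Maddocks [9], Vogel [13, 14] gave spectral conditions under which given constraints produce a minimum, and Tran and Zhou [12] compute their effect on the index. All of this concerns the second variation. However, as Finn [7] pointed out and Vogel [13] stresses, even a positive definite second variation need not give a minimum. Can additional constraints repair this failure, and how many does it take? Sometimes one is enough. On $\ell^2$, the function $\sum x_j^2/j-\|x\|^4$ has no local minimum at $0$ under any finite number of linear constraints, but on the sphere $x_1=2\|x\|^2$ it is at least $3\|x\|^4$.

Suppose that the second variation is positive in some direction. We shall see that the second and third variations then determine $s$ to within one, with no hypothesis on the spectrum. All higher variations together cost at most one constraint. The same is true of the third variation if constraints of class $C^{1,1/2}$ are allowed, and the exponent $1/2$ is sharp. Theorems 4 and 5 show that the third variation matters for actual liquid surfaces. A family of $d$ communicating hemispherical drops has index zero but needs exactly $\lfloor (d-1)/2\rfloor$ smooth constraints. An infinite half-cylinder has positive definite second variation, yet no finite number of smooth constraints stabilizes it.

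Let $X$ be the kernel of $J'_y$. Near $y$ the set $J=J(y)$ consists of the points $y+x+\tau(x)\nabla J$ with $x\in X$, where $\tau(x)=O(\|x\|^2)$. Write

$$F(x)=I(y+x+\tau(x)\nabla J)-I(y)=Q(x)+C(x)+D(x)+O(\|x\|^5),\tag{1}$$

with $Q,C,D$ homogeneous of degrees $2,3,4$. Explicitly,

$$Q(x)=\tfrac12L''_y(x,x),\qquad C(x)=\tfrac16L'''_y(x,x,x)-\frac{J''_y(x,x)\,L''_y(x,\nabla J)}{2\|\nabla J\|^2}.\tag{2}$$

A system of $k$ further constraints amounts to a submanifold of $X$ through $0$ of codimension $k$.

Define a self-adjoint operator $B$ on $X$ by $Q(x)=\frac12\langle x,Bx\rangle$, and write $Q(x,w)$ for the bilinear form. Let $X_-$ and $X_+$ be the spectral subspaces of $B$ for $(-\infty,0)$ and $[0,\infty)$. The *index* is $m=\dim X_-$. On $X_+$ we have the continuous seminorm $p=\sqrt Q$. The letter $K$ denotes constants which may change from line to line.

Put $\theta=\max(0,2-1/\alpha)$. Call a closed subspace $V$ of $X_+$ *admissible* for $\alpha$ if

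$$|C(v)|\le K\,p(v)^\theta\|v\|^{3-\theta}\qquad(v\in V).\tag{3}$$

Let $\rho_\alpha$ be the least codimension in $X_+$ of such a subspace, and put $\rho=\rho_1$. If $\rho_\alpha$ is finite, an admissible subspace of that codimension is *optimal*. For $\alpha\le\frac12$ we have $\theta=0$, so $\rho_\alpha=0$.

**Theorem 1.** *For $0<\alpha\le1$ we have $s_\alpha\ge m+\rho_\alpha$. If $Q$ takes a positive value, then*

$$m+\rho_\alpha\le s_\alpha\le m+\rho_\alpha+1\qquad\text{and}\qquad m+\rho\le s\le m+\rho+1 .$$

*When the upper bounds are finite, they can be met with constraints all but one of which are linear.*

Some hypothesis is needed for the upper bounds, as $F=-\|x\|^4$ shows. The proof has four steps. Steps 2 and 4 extend the comparison by which Anandkumar and Ge [2] show that, in finite dimensions, $F\ge-K\|x\|^4$ near $0$ exactly when $Q\ge0$ and $C$ vanishes on the kernel of $B$.

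*Step 1. We have $s_\alpha\ge m$. If $m<\infty$, there is a smooth function $f$ near $0$ in $X_+$, with quadratic and cubic terms $Q$ and $C$, such that $s_\alpha(F)=m+s_\alpha(f)$ and $s(F)=m+s(f)$.*

*Proof.* If $F\ge0$ on a submanifold $M$, then $Q\ge0$ on its tangent space at $0$. That space therefore meets $X_-$ only in $0$, and the codimension $k$ of $M$ is at least $m$.

Now let $m<\infty$. For small $x\in X_+$, the function $F(x+x_-)$ is strictly concave in $x_-\in X_-$ near $0$. It has its maximum at a point $\psi(x)$ depending smoothly on $x$. With $P_-$ the orthogonal projection onto $X_-$, we have $\psi(x)=-B^{-1}P_-\nabla C(x)+O(\|x\|^3)$. Hence

$$f(x):=F(x+\psi(x))=Q(x)+C(x)+D(x)-\tfrac12\langle P_-\nabla C(x),B^{-1}P_-\nabla C(x)\rangle+O(\|x\|^5).\tag{4}$$

Constraints which stabilize $f$, together with the $m$ equations $x_-=\psi(x)$, stabilize $F$.

Conversely, suppose that $k$ constraints stabilize $F$. Their joint derivative is injective on $X_-$, so $m$ of them may be solved in the form $x_-=\eta(x)$, with $\eta$ as smooth as the constraints. Substituting in the others gives $k-m$ independent constraints on $X_+$. At their small nonzero solutions, $f(x)\ge F(x+\eta(x))>0$. ∎

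From now on in the proof, $m<\infty$.

*Step 2. If $f\ge0$ near $0$ on a $C^{1,\alpha}$ submanifold $M$ of $X_+$, then the tangent space $V$ of $M$ at $0$ is admissible for $\alpha$.*

*Proof.* We may assume $\alpha>\frac12$. Write $M$ as a graph $v+\phi(v)$ over $V$, with $\|\phi(v)\|\le K\|v\|^{1+\alpha}$. Since $Q(v+\phi)\le2Q(v)+2Q(\phi)$, and $2+2\alpha\le3+\alpha\le4$, we have for small $v$

$$0\le f(v+\phi(v))\le 2p(v)^2+C(v)+K\|v\|^{2+2\alpha}.$$

Apply this to $\pm tv$, where $\|v\|=1$. There is $t_0>0$, independent of $v$, such that

$$t\,|C(v)|\le2p(v)^2+Kt^{2\alpha}\qquad(0<t\le t_0).$$

If $p(v)=0$, letting $t\to0$ gives $C(v)=0$. Otherwise take $t=c\,p(v)^{1/\alpha}$, with $c>0$ fixed so that $t\le t_0$ for all unit vectors $v$. This gives $|C(v)|\le Kp(v)^{2-1/\alpha}$, and (3) follows by homogeneity. ∎

Steps 1 and 2 prove the lower bounds.

*Step 3. An optimal subspace $V$ is dense in $X_+$ for the seminorm $p$.*

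*Proof.* Suppose that $w$ has positive $p$-distance from $V$. For $x=v+tw$ with $v\in V$ we then have $|t|\le Kp(x)$. It follows that $p(v)\le Kp(x)$, that $\|v\|\le K\|x\|$, and that

$$|C(x)-C(v)|\le K|t|\,\|x\|^2\le Kp(x)^\theta\|x\|^{3-\theta}.$$

Thus $V+\mathbf Rw$ is admissible, contradicting optimality. ∎

*Step 4. The upper bounds hold.*

*Proof.* We may assume $\rho_\alpha<\infty$. Let $V$ be optimal. If $\alpha>\frac12$, then $2(3-\theta)/(2-\theta)=2+2\alpha$, so (3) and Young's inequality give $|C|\le\frac12p^2+K\|v\|^{2+2\alpha}$ on $V$. If $\alpha\le\frac12$, this is immediate for small $v$. Hence, near $0$ in $V$,

$$F(v),\ f(v)\ \ge\ \tfrac12p(v)^2-K\|v\|^{2+2\alpha}.\tag{5}$$

If $Q$ takes a positive value, then $p\not\equiv0$, and Step 3 provides $e\in V$ with $p(e)=1$. Impose the $m+\rho_\alpha$ linear constraints $x\in V$ together with

$$Q(x,e)=R\|x\|^{1+\alpha},\qquad R>0.$$

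These constraints are independent. The last is of class $C^{1,\alpha}$, and is a quadratic polynomial when $\alpha=1$. On their solution set $p(x)\ge Q(x,e)=R\|x\|^{1+\alpha}$, so $F\ge(\frac12R^2-K)\|x\|^{2+2\alpha}$. Taking $R$ large finishes the proof of Theorem 1. ∎

We next decide whether the last constraint is needed. Let $\alpha=1$, and suppose that $m$ and $\rho$ are finite. Let $V$ be optimal. Call a sequence $x_j\to0$ of nonzero vectors in $V$ *singular* if there is a constant $K$ with

$$\limsup_{j\to\infty}\frac{|C'_{x_j}(w)|}{\|x_j\|^2}\le Kp(w)\qquad\text{for every }w\in X_+ .$$

Define

$$\beta(V)=\inf\ \liminf_{j\to\infty}\frac{f(x_j)}{\|x_j\|^4},\qquad \beta=\sup_V\beta(V).$$

The infimum is over singular sequences in $V$, and is $+\infty$ if there are none. The supremum is over optimal subspaces. By (4), $\beta$ depends only on $Q$, $C$ and $D$.

**Theorem 2.** *Suppose that $m$ and $\rho$ are finite. If $\beta>0$, then $s=s_1=m+\rho$. If $\beta<0$ and $Q$ takes a positive value, then $s=s_1=m+\rho+1$.*

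By Theorem 1 and its Step 1, it suffices to prove the two steps below. We first collect some formulas. If $v,\phi\in X_+$ and $\|\phi\|=O(\|v\|^2)$, then

$$f(v+\phi)=f(v)+2Q(v,\phi)+Q(\phi)+C'_v(\phi)+O(\|v\|^5).\tag{6}$$

If $V$ is admissible and $u,v\in V$, then

$$|C'_v(u)|\le K\big(p(u)\|v\|^2+p(v)\|u\|\,\|v\|\big).\tag{7}$$

For $\|u\|=\|v\|$ this follows from (3) and the identity $2C'_v(u)=C(v+u)-C(v-u)-2C(u)$. The general case follows by rescaling $u$.

Write an optimal $V$ as the kernel of a bounded linear surjection $\ell:X_+\to\mathbf R^\rho$. By Step 3 above, for every $\epsilon>0$ there is a linear right inverse $S_\epsilon$ of $\ell$ with $p(S_\epsilon c)\le\epsilon|c|$. Define a quadratic map $q_\epsilon:V\to\mathbf R^\rho$ by $q_\epsilon(v)\cdot c=C'_v(S_\epsilon c)$.

*Step 1. If $\beta(V)>0$, then $f$ is stabilized by $\rho$ quadratic polynomial constraints whose solution set is tangent to $V$.*

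*Proof.* Put $\phi_\epsilon(v)=\epsilon^{-1}S_\epsilon q_\epsilon(v)$. The graph of $\phi_\epsilon$ over $V$ is defined by the $\rho$ equations $\ell(x)=\epsilon^{-1}q_\epsilon(x-S_\epsilon\ell(x))$. We have $C'_v(\phi_\epsilon)=|q_\epsilon|^2/\epsilon$ and $p(\phi_\epsilon)\le|q_\epsilon|$. Therefore

$$2|Q(v,\phi_\epsilon)|\le2\epsilon\, p(v)^2+\frac{|q_\epsilon|^2}{2\epsilon},$$

and (6) gives

$$f(v+\phi_\epsilon(v))\ge f(v)-2\epsilon\,p(v)^2+\frac{|q_\epsilon(v)|^2}{2\epsilon}-K_\epsilon\|v\|^5 .$$

Suppose that none of these graphs is stabilizing. For $\epsilon=1/j$, choose $x_j\ne0$ in $V$ at which the left side is nonpositive, and so small that $(1+K_\epsilon+\|S_\epsilon\|)\|x_j\|\le1/j$. Then

$$f(x_j)-\frac2j\,p(x_j)^2+\frac j2\,|q_{1/j}(x_j)|^2\le\frac1j\|x_j\|^4 .\tag{8}$$

Combining this with (5), we find that $p(x_j)=O(\|x_j\|^2)$ and $q_{1/j}(x_j)=o(\|x_j\|^2)$. Returning to (8), we get $\limsup f(x_j)/\|x_j\|^4\le0$.

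It remains to show that the sequence is singular, since this contradicts $\beta(V)>0$. Given $w\in X_+$, put $u_j=w-S_{1/j}\ell(w)\in V$. Then $p(u_j)\to p(w)$ and $\|u_j\|\,\|x_j\|\to0$. By (7),

$$\frac{|C'_{x_j}(w)|}{\|x_j\|^2}\le Kp(u_j)+K\|u_j\|\frac{p(x_j)}{\|x_j\|}+\frac{|q_{1/j}(x_j)|\,|\ell(w)|}{\|x_j\|^2}\longrightarrow Kp(w),$$

where $K$ is the constant in (7). ∎

*Step 2. If $f\ge0$ near $0$ on a $C^{1,1}$ submanifold $M$ of codimension $\rho$ in $X_+$, then $\beta\ge0$.*

*Proof.* The tangent space $V$ is optimal, by Step 2 of Theorem 1. Suppose that $\beta(V)<0$. By (5), there is a singular sequence with $f(x_j)/\|x_j\|^4\to b$, where $-\infty<b<0$, and along it $p(x_j)\le K\|x_j\|^2$.

Near $0$ on $M$ we have $|\ell(x)|\le K_0\|x\|^2$. Fix $\epsilon\in(0,1)$ and write $M$ as a graph $v+S_\epsilon c(v)$ over $V$. Then $c(v)=o(\|v\|)$ and $c(v)=\ell(v+S_\epsilon c(v))$. Hence $|c(v)|\le2K_0\|v\|^2$ for small $v$. The neighborhood on which this holds depends on $\epsilon$, but the constant does not.

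Singularity gives $\limsup|q_\epsilon(x_j)|/\|x_j\|^2\le K\epsilon$. Now apply (6) with $v=x_j$ and $\phi=S_\epsilon c(x_j)$, divide by $\|x_j\|^4$, and let $j\to\infty$. We obtain $0\le b+K\epsilon$, with $K$ independent of $\epsilon$. This is false for small $\epsilon$, and Theorem 2 is proved. ∎

Adding $t\|x\|^4$ to $F$ adds $t$ to $\beta$, so the case $\beta=0$ occurs for at most one $t$. That case cannot be settled by any fixed number of derivatives. Indeed, for every $k\ge3$ the functions $x_1^2\pm x_2^{2k}$ on $\mathbf R^2$ have $\beta=0$, while $s$ is $0$ for one sign and $1$ for the other.

Every finite value of $s$ occurs with a positive definite second variation. On $L^2(0,1)^k$ take

$$F(x)=\sum_{i=1}^k\Big(\int_0^1 t\,x_i^2\,dt+\|x_i\|^2\int_0^1x_i\,dt\Big).$$

The $k$ constraints $\int x_i=0$ stabilize $0$. Suppose that an admissible $V$ had codimension less than $k$. In (7), take $v\in V$ to be a unit vector with only its $i$th component nonzero, of mean zero and supported in $(0,\delta)$. Letting $\delta\to0$ gives $|\int u_i|\le Kp(u)$ on $V$. For any scalar function $h\in L^2$, some vector $(c_1h,\dots,c_kh)$ with $|c|=1$ lies in $V$. Hence $(\int h)^2\le K\int th^2$ for all $h$, which is false. Thus $s=\rho=k$.

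Under a spectral gap, both invariants can be computed on the kernel $N$ of $B$. When $N$ is finite dimensional, let $r$ be the least codimension in $N$ of a subspace on which $C$ vanishes identically. This is the *slice rank* of $C|_N$ over the reals (see [3]).

**Theorem 3.** *Suppose that $m$ and $\dim N$ are finite, and that $0$ is not a cluster point of the spectrum of $B$. Then $\rho_\alpha=r$ for $\frac12<\alpha\le1$, and*

$$\beta=\sup_U\ \inf\big\{D(n)-\tfrac12\langle\xi,B\xi\rangle\ :\ n\in U,\ \|n\|=1,\ B\xi=\nabla C(n)\big\},\tag{9}$$

*where $U$ runs over the subspaces of codimension $r$ in $N$ on which $C$ vanishes. In particular, $s=m+r$ if, for some such $U$, the gradient of $C|_N$ vanishes nowhere on $U\setminus\{0\}$.*

The expression in braces is the familiar quartic term of the Lyapunov–Schmidt reduction; compare the fourth derivative test in [8]. Here it has to be tested only at singular points of the cubic.

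*Proof.* Write $X_+=N\oplus E$ orthogonally. On $E$, the seminorm $p$ is equivalent to the norm. Hence

$$|C(n+w)-C(n)|\le Kp(w)\|n+w\|^2\qquad(n\in N,\ w\in E).\tag{10}$$

So $U\oplus E$ is admissible whenever $C$ vanishes on $U\subset N$. Conversely, if $V$ is admissible and $\theta>0$, then $C$ vanishes on $V\cap N$. This proves $\rho_\alpha=r$.

It follows that for optimal $V$, the space $U=V\cap N$ has codimension exactly $r$ in $N$, and $V+N=X_+$. Every $U$ in (9) arises in this way. There is thus a bounded linear map $\Lambda:E\to N$ such that $V$ consists of the vectors $u+w+\Lambda w$, with $u\in U$ and $w\in E$.

Let $x_j=u_j+w_j+\Lambda w_j\to0$, with $f(x_j)/\|x_j\|^4$ bounded. By (5), $w_j=O(\|x_j\|^2)$. Put $t_j=\|u_j\|$ and pass to a subsequence with $u_j/t_j\to n$. This subsequence is singular exactly when $C'_n$ vanishes on $N$, that is, when $B\xi=\nabla C(n)$ is solvable. In that case (6) gives

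$$f(x_j)=f(u_j)+Q(w_j)+t_j^2\,C'_n(w_j)+o(t_j^4).$$

Let $g$ be the component of $\nabla C(n)$ in $E$. The two middle terms have minimum $-\frac12t_j^4\langle g,B^{-1}g\rangle$, attained at $w_j=-t_j^2B^{-1}g$. Adding the quartic term of (4) gives $t_j^4\big(D(n)-\frac12\langle\xi,B\xi\rangle\big)$. So $\beta(V)$ is the infimum in (9).

Under the last hypothesis of the theorem that infimum is over the empty set, and Theorem 2 applies. ∎

A generic cubic on a space $N$ of dimension $\nu\ge1$ is nonsingular and has $r>\nu-\sqrt{6\nu}$, by the dimension count in [3, Remark 1.5]. For large $\nu$, smooth constraints must then remove nearly all of the kernel.

We turn to capillary surfaces in the absence of gravity. The perturbations will lie in $W^{3,2}\cap W^{1,2}_0$. Since $W^{2,2}$ is an algebra in two dimensions, the functionals below are smooth near $0$ on that space. Both examples use the following fact.

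$$\text{If }\textstyle\sum t_i^3\text{ vanishes on a subspace }U\text{ of }\mathbf R^d,\text{ then }\dim U\le d/2.\tag{11}$$

To see this, discard the coordinates which vanish on $U$, and choose $c\in U$ with no remaining coordinate zero. By polarization, the nondegenerate bilinear form $\sum c_it_it_i'$ vanishes on $U\times U$.

Consider $d\ge2$ drops pinned on unit circles and connected through a rigid reservoir. Their equilibria have been studied by Wente [16] and by Slater and Steen [10]. Let $y$ be the state in which every drop is a hemisphere. We describe nearby states by radial graphs $1+u_i$ over the unit hemisphere $\Omega$. Let $I$ be the total area and $J$ the total volume.

**Theorem 4.** *For these $d$ hemispheres, $m=0$ and*

$$s=s_\alpha=\lfloor (d-1)/2\rfloor\qquad(\tfrac12<\alpha\le1).$$

*If $d\ge3$ and $\alpha\le\frac12$, then $s_\alpha=1$. If $d=5$, the tangent space of a stabilizing pair of smooth constraints meets $N$ in a plane, and exactly $27$ planes occur.*

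*Proof.* The $i$th drop has area $\int_\Omega(1+u_i)\sqrt{(1+u_i)^2+|\nabla u_i|^2}$ and volume $v_i=\frac13\int_\Omega(1+u_i)^3$. Thus $\lambda=-2$ and

$$L(u)-L(0)=\sum_i\int_\Omega\Big(\tfrac12|\nabla u_i|^2-u_i^2-\tfrac23u_i^3\Big)+O(\|u\|^4).$$

The first Dirichlet eigenvalue of $\Omega$ is $2$, and its eigenfunction is the height $z$. Hence $m=0$, and $N$ consists of the vectors $(t_1z,\dots,t_dz)$ with $\sum t_i=0$. The last term of (2) vanishes on $N$, so that there $C=-\frac\pi3\sum t_i^3$. By (11), for $\alpha>\frac12$,

$$s_\alpha\ge\rho_\alpha\ge d-1-\lfloor d/2\rfloor=\lfloor(d-1)/2\rfloor .$$

Let $\mathcal A(v)$ be the area of the spherical cap of volume $v$ on a unit circle, and let $v_0=2\pi/3$. Complete each drop by the cap complementary to the cap of the same volume. The isoperimetric inequality then gives $I\ge\sum\mathcal A(v_i)$, with equality only for caps. Applied to the union of two caps, it also gives $\mathcal A(v_0+t)+\mathcal A(v_0-t)>2\mathcal A(v_0)$ for $0<|t|<v_0$.

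Now fix $v_1+v_2,\ v_3+v_4,\dots$ for the first $\lfloor(d-1)/2\rfloor$ pairs. Since $J$ is fixed, so is the volume of the remaining drop or pair. These constraints stabilize $y$, which proves the formula for $s$. For $d\ge3$ the point $y$ is therefore not a strict minimum, and the assertion for $\alpha\le\frac12$ follows from Theorem 1.

Let $d=5$. By (11) and Step 2 of Theorem 1, the tangent space of a stabilizing pair meets $N$ in a plane $U$ on which $\sum t_i=\sum t_i^3=0$. Projectively, $U$ is a line on Clebsch's diagonal cubic surface. This surface is nonsingular, since five nonzero numbers with equal squares cannot sum to zero. It therefore contains exactly $27$ lines [6, Chapter 9]. All are real. Fifteen are the permutations of $t_1+t_2=t_3+t_4=t_5=0$. The other twelve are the permutations of the plane spanned by $(\cos 2\pi k/5)_{k=1}^5$ and $(\sin2\pi k/5)_{k=1}^5$.

Each of these planes occurs. A cap of height $h$ has area $\pi(1+h^2)$ and volume $\pi h(3+h^2)/6$, whence

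$$\mathcal A(v_0+\pi t)=\mathcal A(v_0)+2\pi t-\tfrac\pi3t^3+O(t^4).$$

So on the hyperplane $\sum t_i=0$, the function $\sum\big(\mathcal A(v_0+\pi t_i)-\mathcal A(v_0)\big)$ has no quadratic term and a nonsingular cubic term. For this function each of the $27$ planes $U$ is optimal and contains no singular sequence. Step 1 of Theorem 2 gives two stabilizing constraints tangent to $U$. Imposed on the quantities $t_i=(v_i-v_0)/\pi$, they stabilize $y$. Since $\int_\Omega z=\pi$, their tangent space meets $N$ in $U$. ∎

Next take an infinite half-cylinder of radius one, pinned along its two edges. This is the threshold of linear stability for a liquid ridge on a strip [5, 11]. For a radial graph $1+u(\varphi,z)$ over $\Sigma=(0,\pi)\times\mathbf R$, put

$$F(u)=\int_\Sigma\Big(\sqrt{(1+u)^2(1+u_z^2)+u_\varphi^2}-\tfrac12(1+u)^2-\tfrac12\Big)\,d\varphi\,dz .$$

For compactly supported $u$, this is the change in area minus the change in volume. Volume alone is not continuous on $X=W^{3,2}(\Sigma)\cap W^{1,2}_0(\Sigma)$, so we count constraints for $F$ on all of $X$.

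**Theorem 5.** *The second variation of the half-cylinder is positive definite, but arbitrarily small compactly supported perturbations decrease its area while preserving volume. Moreover, $s_\alpha=1$ for $\alpha\le\frac23$, and $s_\alpha=s=\infty$ for $\alpha>\frac23$.*

*Proof.* Expansion gives

$$Q=\tfrac12\int_\Sigma(u_\varphi^2+u_z^2-u^2),\qquad C=\tfrac12\int_\Sigma u\,(u_z^2-u_\varphi^2).$$

Write $u=a(z)\sin\varphi+w$, with $w$ orthogonal to $\sin\varphi$ for each $z$. Then $\int w_\varphi^2\ge4\int w^2$. So $Q$ is positive definite, and $\|a'\|_{L^2}+\|w\|_{W^{1,2}}\le Kp(u)$. Also

$$C(a\sin\varphi)=-\tfrac13\int a^3+\tfrac23\int a\,a'^2,\qquad |C(u)-C(a\sin\varphi)|\le K\|w\|_{W^{1,2}}\|u\|^2 .$$

Since $\|a\|_\infty^2\le\|a\|_{L^2}\|a'\|_{L^2}$, it follows that $|C(u)|\le Kp(u)^{1/2}\|u\|^{5/2}$. Thus $\rho_\alpha=0$ and $s_\alpha\le1$ for $\alpha\le\frac23$.

Let $\alpha>\frac23$, so that $\theta>\frac12$, and let $V$ have finite codimension $k$. Fix a smooth nonzero function $b\ge0$ supported in $(0,1)$, and for small $\epsilon>0$ put

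$$u=\sum_{i=1}^{2k+1}c_i\,b(\epsilon z-i)\sin\varphi .$$

The vectors $c$ for which $u\in V$ form a space of dimension at least $k+1$. By (11) and compactness of the Grassmannian, this space contains a unit vector with $|\sum c_i^3|\ge\delta$, where $\delta>0$ is independent of $\epsilon$. For this $u$ we have $p(u)=O(\epsilon^{1/2})$ and $\|u\|=O(\epsilon^{-1/2})$, while $|C(u)|$ is at least a positive multiple of $\epsilon^{-1}$. But

$$p(u)^\theta\|u\|^{3-\theta}=O(\epsilon^{\theta-3/2})=o(\epsilon^{-1}),$$

so $V$ is not admissible. Hence $\rho_\alpha=\infty$, and $s_\alpha=s=\infty$.

In particular $X$ is not admissible for $\alpha=1$. By Step 2 of Theorem 1, $F$ takes negative values arbitrarily near $0$, so $s_\alpha\ge1$ for every $\alpha$. Take a small $u$ with $F(u)<0$. By continuity we may assume that it has compact support. For small $\epsilon$, we can restore the volume by adding $c\,\epsilon\,b(\epsilon z-1)\sin\varphi$, with $c$ bounded as $\epsilon\to0$. This correction has norm $O(\epsilon^{1/2})$. So $F$ stays negative, and it now equals the change in area. ∎

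**Note.** Vogel [15] gives eigenvalue conditions under which a capillary surface is a constrained minimum. Theorem 1 complements these when the second variation degenerates. Consider a smooth compact two-sided surface of constant mean curvature in $\mathbf R^3$, with fixed boundary and volume, and normal perturbations in $W^{3,2}\cap W^{1,2}_0$. By ellipticity, $m$ and $\dim N$ are finite and $Q$ takes positive values. There is no spectral gap in this norm, but the proof that $\rho_\alpha=r$ used only (10).

To verify (10), take for $E$ the $L^2$-orthogonal complement of $N$ in $X_+$. Then $\|w\|_{W^{1,2}}\le Kp(w)$ on $E$. Otherwise, Gårding's inequality and Rellich's theorem would give a nonzero weak limit $w$ of vectors in $E$, with mean zero and $Q(w,\cdot)=0$ on $X$. By elliptic regularity it would lie in $N$, while being $L^2$-orthogonal to $N$. The integrands in (2) involve only first derivatives, so $|C(n+w)-C(n)|\le K\|w\|_{W^{1,2}}\|n+w\|^2$, and (10) follows.

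Every such surface therefore needs either $m+r$ or $m+r+1$ smooth constraints. Here $m$ is its volume-constrained index, and $r$ is the slice rank of the third variation on the null space of its volume-constrained second variation.
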